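\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hrho}{\hat\rho}
\newcommand{\bW}{\bar W}
\newcommand{\hW}{\hat W}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{Cross-Validating the Learning Rate of a Gibbs Posterior:\\ A Sharp Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The learning rate of a Gibbs posterior can be calibrated by minimizing the leave-one-out estimate of its expected loss. This estimate is unbiased, and only one scalar is tuned. We show that the calibrated posterior can nevertheless miss the truth with probability tending to one, in a fixed inverse problem with a bounded loss, even when the exact Bayes posterior is a candidate. We then determine how many of the $n$ observations must be held out. Leave-$k$-out calibration is asymptotically optimal for all priors and bounded losses if and only if $k/\log n\to\infty$. For a class of problems with power-law priors we find a sharp transition at $k=\kappa_c\log n$, with $\kappa_c$ explicit. Below it, the selected posterior is inconsistent. Above it, the selected learning rate converges to the oracle value. We also prove that, for any prior, tuning over all learning rates adds at most $\frac12\log n+O(1)$ nats to the validation bound, and that the constant $\frac12$ is attained. The results are illustrated by pulse location and by mode identification in a dispersive waveguide.
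\end{abstract}

\section{Introduction}

A Gibbs posterior updates a prior by an exponentiated loss. It gives a probabilistic solution to an inverse problem when no likelihood can be trusted \cite{bhw}. The price is a regularization parameter $W$, the learning rate, which no model determines. If $W$ is too large, the posterior may favor parameters that fit the noise, however many observations are collected \cite{gl}. The SafeBayes algorithm \cite{g12,go} guards against this by scoring each observation with the posterior built from the preceding ones. Baek, Aquino and Mukherjee \cite{bam} proposed a cheaper rule. They score each observation with the posterior built from all the others, and minimize the average posterior-expected loss over $W$. One particle filter then computes the entire leave-one-out cross-validation (LOOCV) curve.

This rule looks harmless. The criterion is unbiased at every $W$, and the posterior depends continuously on the single scalar being tuned. But does the rule reject the learning rates at which the posterior is inconsistent? If it does not, how many observations must be held out at a time before it does?

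\subsection{Contributions}

\begin{enumerate}
\item[1] We show that LOOCV calibration can be inconsistent. In a class of problems with many spurious solutions, it selects the worst available learning rate with probability tending to one. With independent spurious solutions, the values of the LOOCV curve at distinct large $W$ converge to independent, nondegenerate random variables.
\item[2] We locate the number of held-out observations at which calibration starts to work. With independent spurious solutions and $k\sim\kappa\log n$, we find the limit of the selected learning rate for every $\kappa$ other than an explicit critical value $\kappa_c$. At $\kappa_c$ this limit jumps from the edge of the inconsistent range to the oracle value.
\item[3] We bound the error of the leave-$k$-out curve uniformly in $W$, for every prior and bounded loss, with the optimal leading constant. Together with the lower bounds, this shows that $k/\log n\to\infty$ is necessary and sufficient for a distribution-free guarantee.
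\end{enumerate}

\subsection{Prior work}

Methods for choosing $W$ are compared in \cite{wm}. The closest theory for cross-validated learning rates assumes that the posterior concentrates. Under that assumption, McLatchie et al.\ \cite{mffk} show that $W$ has a vanishing effect on prediction. Ray, Avella Medina and Rush \cite{rar} observe several regimes for the selected rate numerically, and prove Bernstein--von Mises theorems for regular parametric models in those regimes. We study the complementary case, where consistency itself depends on $W$.

Our spurious solutions are modeled on the classifiers used by Gr\"unwald and Langford \cite{gl} to prove that Bayes can be inconsistent. Zhu, Ohannessian and Srebro \cite{zos} determine the worst-case error of related PAC-Bayes rules along a prescribed regularization path. Neither work analyzes cross-validation. It is known that leave-one-out estimates depend on stability \cite{kr}, that cross-validation has minimax limits as a risk estimator \cite{nuw}, and that a validation score can be overfitted \cite{ct}. Shao \cite{shao} showed that LOOCV fails to identify the smallest correct linear model, but there the excess risk still vanishes. Here it does not.

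The mechanism comes from the random energy model \cite{derrida}, whose low-temperature Gibbs weights are Poisson--Dirichlet \cite{ruelle}. In a variant with random entropies, Krzakala and Martin \cite{km} argued that the dominant state changes of order $\sqrt n$ times as the temperature varies. Bolthausen and Kistler \cite{bk} proved Poisson--Dirichlet limits and temperature chaos for related models. We add the effect of this chaos on held-out losses and on the selected posterior.

Our upper bound combines the PAC-Bayes moment estimate of \cite{maurer} with Shtarkov's envelope \cite{shtarkov}, which was brought into PAC-Bayes theory in \cite{gm}. We control the envelope by the Cauchy--Schwarz bound on thermodynamic length \cite{crooks}. A union bound already gives the order $\log n$. The new points are the optimal constant and the fact that the logarithm cannot be removed.

\subsection{Outline of the Paper}

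Section \ref{s2} introduces the class of inverse problems, and Section \ref{s3} defines the calibration rules. The theorems are stated in Section \ref{s4}. Section \ref{s5} gives two examples, and Section \ref{s6} discusses the scope of the results. The Appendix contains the proofs.

\section{Gibbs Posterior with Spurious Solutions}\label{s2}

\subsection{Notations}

The data $y_1,\dots,y_n$ are i.i.d.\ with law $\P$, the prior on $\Theta$ is $\rho_0$, and the loss $L(\theta,y)$ is measurable with values in $[0,1]$. Adding a function of $y$ to the loss changes neither the posterior nor the selected $W$, so this covers all losses with uniformly bounded oscillation in $\theta$. Put $R(\theta)=\E L(\theta,y)$. For $S\subset[n]=\{1,\dots,n\}$ put
\[
H_S(\theta)=\sum_{i\in S}L(\theta,y_i),\qquad
\hrho^W_{-S}(d\theta)\propto e^{-WH_{S^c}(\theta)}\rho_0(d\theta).
\]
We write $H=H_{[n]}$, $R_n=H/n$ and $\hrho_n^W=\hrho^W_{-\emptyset}$. The learning rate ranges over a fixed interval $[0,\bW]$. The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $q$ is $\kl(p\|q)$. Limits of random variables are in probability unless stated otherwise, and ``w.h.p.'' means with probability tending to one.

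\subsection{Inverse Problems with Decoys}

An oscillatory forward map produces many candidate solutions whose misfits are unrelated to one another. We call them \emph{decoys}, and we label the true parameter $0$.

\begin{assump}\label{a1}
The parameter space is $\Theta=\{0,1,2,\dots\}$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item The prior is positive, and $j^{1/\alpha}\rho_0(j)$ has a positive finite limit for some $\alpha\in(0,1)$.
\item The variables $L(j,y)$, $j\ge0$, are pairwise independent. For $j\ge1$ they have a common law $\nu$ with mean $m$, and $r:=R(0)<m$.
\item We have $g(\bW)>0$, where
\[
g(W)=rW+\alpha^{-1}\Lambda(\alpha W),\qquad \Lambda(t)=\log\int e^{-tx}\nu(dx).
\]
\end{enumerate}
\end{assump}

A Cauchy-type tail has $\alpha=1/2$. Condition (iii) holds for large $\bW$ whenever $\nu([0,r))>0$. Some results need more independence.

\begin{assump}\label{a2}
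The variables $L(j,y)$, $j\ge1$, are mutually independent.
\end{assump}

Let $\nu_W(dx)\propto e^{-\alpha Wx}\nu(dx)$ be the tilted law, let $\mu(W)$ be its mean, and put
\[
I(W)=D_{KL}(\nu_W\|\nu)=-\alpha W\mu(W)-\Lambda(\alpha W).
\]
By (ii) and (iii), $\nu$ is not a point mass. Hence $\mu'<0$ and $I$ is strictly increasing. Since $g'=r-\mu$, the function $g$ is strictly convex, with $g(0)=0$ and $g'(0)<0$. So there are unique $0<W_*<W_c<\bW$ with
\[
\mu(W_*)=r,\qquad g(W_c)=0.
\]
Lemma \ref{l2} in the Appendix shows that
\begin{equation}\label{odds}
\frac1n\log\frac{\hrho_n^W(\theta\ne0)}{\hrho_n^W(\theta=0)}\to g(W)\qquad\text{uniformly on }[0,\bW].
\end{equation}
Thus the posterior is consistent for $0<W<W_c$, and it concentrates fastest at the oracle value $W_*$. For $W>W_c$ it gives exponentially small mass to the truth. Its risk then tends to $m>r$, while its training loss tends to $\mu(W)<r$.

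\section{Model Calibration}\label{s3}

Let $1\le k=k_n<n$, and let $\Av$ denote the average over all $S\subset[n]$ of size $k$. The leave-$k$-out criterion and its target are
\[
R_{CV}(W)=\Av\int\frac{H_S}{k}\,d\hrho^W_{-S},\qquad
\bar R(W)=\Av\int R\,d\hrho^W_{-S}.
\]
They have the same expectation. The target $\bar R(W)$ is the risk of the averaged posterior $\Av\hrho^W_{-S}$. For $k=1$, $R_{CV}$ is the objective of \cite{bam}.

We call $\hW$ a \emph{near-minimizer} on a set if it belongs to that set and $R_{CV}(\hW)$ exceeds the minimum there by $o_P(1)$. This includes the one standard error rule used in \cite{bam}, because the usual standard error of $n$ scores in $[0,1]$ is $O(n^{-1/2})$.

\begin{definition}
The sequence $(k_n)$ is \emph{safe} if, for every prior, loss and data distribution, every minimizer $\hW$ of $R_{CV}$ on $[0,\bW]$ satisfies $\bar R(\hW)-\min_{[0,\bW]}\bar R\to0$.
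\end{definition}

\section{Theoretical Analysis}\label{s4}

We first give a bound that holds for every problem. We then describe the cross-validation curve in the presence of decoys, and finally its minimizer.

\subsection{Uniform Accuracy}

\begin{theorem}\label{t1}
For every prior, loss, data distribution and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{0\le W\le\bW}k\,\kl\big(R_{CV}(W)\,\big\|\,\bar R(W)\big)\le\log\Big(1+\tfrac12\sqrt{n\bW}\Big)+\log\frac{k+1}{\delta}.
\]
\end{theorem}

The first term is the cost of tuning $W$. It involves neither the prior nor the dimension, but it grows with the number of \emph{training} observations. The proof also applies to any fixed family of held-out sets of size $k$, such as a partition into folds.

\subsection{Shape of the Cross-Validation Curve}

\begin{theorem}\label{t2}
Suppose Assumption \ref{a1} holds and $k/\log n\to\kappa\in[0,\infty)$. Let $J=[w,w']$ with $W_c<w<w'\le\bW$. Then $\bar R\to m$ uniformly on $J$. Moreover:
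\begin{enumerate}[label=(\alph*)]
\item If $\kappa I(w')\le\frac12$, then $\min_JR_{CV}\to\mu(w')$.
\item If Assumption \ref{a2} holds and $\kappa>0$, then $\max_JR_{CV}\to m$.
\item If Assumption \ref{a2} holds and $\kappa I(w)>\frac12$, then $R_{CV}\to m$ uniformly on $J$.
\end{enumerate}
\end{theorem}

So, with independent decoys, there are two regimes beyond $W_c$. Where $0<\kappa I<\frac12$, the curve swings between the training loss and the true risk on every interval. Where $\kappa I>\frac12$, it is accurate.

The following heuristic explains the constant. At a given $W$, the best decoy outweighs the others by a factor $s^{1/\alpha}$ with probability of order $1/s$. Removing $k$ observations divides $s$ by about $e^{kI(W)}$. If the decoy still dominates after the removal, the held-out loss equals its training loss. The leading decoys are renewed whenever $W$ moves by $n^{-1/2}$, so there are about $\sqrt n$ trials. One of them succeeds when $\sqrt n\,e^{-kI(W)}\gg1$.

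\begin{rem}
Theorem \ref{t1} is sharp. If $\nu$ is a Bernoulli law, then $I(W)=\kl(\mu(W)\|m)$. Take $\kappa=1/(2I(w'))$. Theorems \ref{t1} and \ref{t2}(a) then give
\[
\frac1{\log n}\sup_{0\le W\le\bW}k\,\kl\big(R_{CV}(W)\,\big\|\,\bar R(W)\big)\to\frac12 .
\]
\end{rem}

For $k=1$, the curve remains random even at a fixed $W$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, and let $P_a=\Gamma_a^{-1/\alpha}/\sum_b\Gamma_b^{-1/\alpha}$ be the associated Poisson--Dirichlet weights. With $\zeta_1,\zeta_2,\dots$ drawn from $\nu_W$, independently of one another and of the weights, define
\[
\Psi_W=\E\left[\frac{\sum_aP_a\zeta_ae^{W\zeta_a}}{\sum_aP_ae^{W\zeta_a}}\;\middle|\;P_1,P_2,\dots\right].
\]

\begin{theorem}\label{t3}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $k=1$. For distinct $w_1,\dots,w_T\in(W_c,\bW]$, the variables $R_{CV}(w_l)$ converge jointly in distribution to independent variables distributed as $\Psi_{w_l}$. For $W\in(W_c,\bW]$, the law of $\Psi_W$ has mean $m$, and the lower end of its support is $\mu(W)<r$.
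\end{theorem}

\subsection{Statistical Consistency}

Our main result gives the limit of the selected learning rate. Put
\[
\kappa_c=\frac1{2I(W_c)},\qquad W_\kappa=\max\{W\le\bW:\ \kappa I(W)\le\tfrac12\}.
\]
Then $W_\kappa>W_c$ exactly when $\kappa<\kappa_c$.

\begin{theorem}\label{t4}
Suppose Assumption \ref{a1} holds and $k/\log n\to\kappa\in[0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item Let $\kappa<\kappa_c$, and let $\hW$ be a near-minimizer on $[0,\bW]$. Then $\hW\ge W_\kappa-o_P(1)$ and
\[
\hrho_n^{\hW}(\theta=0)\to0 .
\]
Under Assumption \ref{a2}, $\hW\to W_\kappa$.
\item Let $\kappa>\kappa_c$, suppose Assumption \ref{a2} holds, and let $\hW$ be a minimizer on $[0,\bW]$. Then $\hW\to W_*$ and
\[
\frac1n\log\hrho_n^{\hW}(\theta\ne0)\to\min_Wg(W)<0 .
\]
\end{enumerate}
\end{theorem}

For LOOCV we have $\kappa=0$, so $\hW\to\bW$. By \eqref{odds}, this is asymptotically the worst choice available. The implementation in \cite{bam} searches a finite grid. That does not remove the failure, and refining the grid sends its probability to one.

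\begin{theorem}\label{t5}
Suppose Assumption \ref{a1} holds and $k$ is fixed. Let $\hW$ be a near-minimizer on a deterministic finite grid in $[0,\bW]$ that contains $\bW$ and may depend on $n$. For every $w\in(W_c,\bW)$,
\[
\liminf_{n\to\infty}\P(\hW>w)>0 .
\]
If the grids become dense in $[0,\bW]$, this probability tends to one.
\end{theorem}

Combining the upper and lower bounds answers the distribution-free question.

\begin{cor}\label{c1}
For every $\bW>0$, the sequence $(k_n)$ is safe if and only if $k_n/\log n\to\infty$.
\end{cor}

\section{Illustrations}\label{s5}

In both examples the prior satisfies Assumption \ref{a1}(i). The true parameter $\theta_0$ is arbitrary, since exchanging the labels $\theta_0$ and $0$ does not affect the tail of the prior.

\subsection{Toy Example}\label{toy}

A unit pulse arrives at an unknown time $\theta_0$. Each observation is a trace $y(\tau)=\one\{\tau=\theta_0\}+\epsilon(\tau)$, $\tau=0,1,\dots$, with i.i.d.\ noise. We use the $\ell^1$ misfit, centered at the zero signal and rescaled:
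\[
L(\theta,y)=\frac12+\frac12\sum_\tau\Big(\big|y(\tau)-\one\{\tau=\theta\}\big|-|y(\tau)|\Big)=1-\min\{1,y(\theta)_+\}.
\]
These losses are mutually independent. With centered Gaussian noise we have $r<m$. As the noise variance grows, $r\to\frac12$ and $\nu$ tends to a fair coin, so $\alpha g(W)\to\log\cosh(\alpha W/2)>0$. Thus, for any $\bW$, both assumptions hold when the noise is large enough.

In the binary version, each entry of the pulse is instead flipped independently with probability $r<\frac12$. Then $\nu$ is Bernoulli with mean $1-r$. The same limit shows that $W_c\to0$ as $r\uparrow\frac12$. Since $I(W)\le\alpha^2W^2/8$, it follows that $\kappa_c\to\infty$.

\subsection{Mode Identification in a Waveguide Model}

Flexural waves in a periodic beam satisfy $u_{tt}+u_{xxxx}=0$, with modes $u_\theta(x,t)=e^{i(\theta x-\theta^2t)}$ for $\theta=0,1,\dots$. We observe $y=(x,t,v)$, where $(x,t)$ is uniform on $[0,2\pi)^2$ and $v=u_{\theta_0}(x,t)e^{i\epsilon}$. The phase noise $\epsilon$ is independent of $(x,t)$, with $b=\E\cos\epsilon\in(0,1)$. The squared loss is
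\[
L(\theta,y)=\tfrac14|v-u_\theta(x,t)|^2=\tfrac12\{1-\cos(\phi_\theta-\epsilon)\},\qquad
\phi_\theta=(\theta-\theta_0)x-(\theta^2-\theta_0^2)t .
\]
No three points of a parabola are collinear. So for distinct $\theta,\theta'\ne\theta_0$, the integer matrix sending $(x,t)$ to $(\phi_\theta,\phi_{\theta'})$ is nonsingular, and this pair is uniform on the torus. Assumption \ref{a1}(ii) follows, with $m=\frac12$ and $r=(1-b)/2$. In terms of the modified Bessel function $\mathcal I_0$,
\[
\alpha g(W)=\log\mathcal I_0(\alpha W/2)-b\alpha W/2 .
\]
As $b\to0$ we get $W_c\sim8b/\alpha$ and $\kappa_c\sim1/(8b^2)$. For example, $\alpha=\frac12$ and $b=0.05$ give $W_c\approx0.80$ and $\kappa_c\approx50$. With $\bW=1$, calibration is then inconsistent even if $49\log n$ observations are held out.

If $\epsilon$ is von Mises with concentration $\gamma$, then $W=2\gamma$ gives the exact Bayes posterior. It is consistent, because $2\gamma=\alpha W_*<W_c$. Whenever $\bW>W_c$, LOOCV rejects it in favor of an inconsistent posterior.

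\section{Discussion}\label{s6}

In the sequential criterion of SafeBayes, the differences between scores and conditional risks are martingale increments, so they average out. The $n$ leave-one-out scores need not average out, since one decoy can dominate all $n$ posteriors. A search over $W$ then finds a place where this happens. Holding out many more than $\log n$ observations always prevents it, and uses only a vanishing fraction of the data if $k=o(n)$.

The results have three limitations. First, they concern exact posteriors. The relevant decoys have indices exponential in $n$, and a sampler may not find them. There is no conflict with the consistency theorem of \cite{bam}, which assumes that $\Theta$ is compact. Second, Theorem \ref{t4}(b) uses mutual independence. For the waveguide we prove failure below $\kappa_c$, but above it we have only Theorem \ref{t1}. Third, the distribution-free guarantee is for the averaged posterior. We prove consistency of the posterior refitted on all the data only in the setting of Theorem \ref{t4}(b). The critical case $\kappa=\kappa_c$ and correlated decoys are natural next problems.

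\appendix
\section{Proofs}

\subsection*{Proof of Theorem \ref{t1}}

Fix $S$ and put $h=H_{S^c}$. Let $q_W=d\hrho^W_{-S}/d\rho_0$, and let $\langle\cdot\rangle_W$ and $\Var_W$ be the mean and variance under $\hrho^W_{-S}$. Then $q_0=1$, $\partial_Wq_W=(\langle h\rangle_W-h)q_W$ and $\partial_W\langle h\rangle_W=-\Var_Wh$. The envelope $q^*_S=\sup_Wq_W$ is at most $1+\int_0^{\bW}(\partial_Wq_W)_+\,dW$. By Cauchy--Schwarz,
\[
\int q_S^*\,d\rho_0\le1+\frac12\int_0^{\bW}\sqrt{\Var_Wh}\,dW
\le1+\frac12\sqrt{\bW(\langle h\rangle_0-\langle h\rangle_{\bW})}\le1+\frac12\sqrt{n\bW}.
\]
The function $e^{k\kl(p\|q)}$ is jointly convex, so Jensen's inequality gives
\[
\sup_We^{k\kl(R_{CV}(W)\|\bar R(W))}\le\Av\int e^{k\kl(H_S(\theta)/k\,\|\,R(\theta))}q_S^*(\theta)\,\rho_0(d\theta).
\]
For fixed $\theta$, the two factors in the integrand are independent. The first has expectation at most $k+1$ \cite{maurer}. Indeed, convexity in each loss reduces this to Bernoulli losses, for which the expectation is at most $\sum_{l=0}^k\binom kl(l/k)^l(1-l/k)^{k-l}\le k+1$. Markov's inequality completes the proof. \qed

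\subsection*{Preliminaries}

From now on Assumption \ref{a1} holds and $k=O(\log n)$. Positive constants $c,C$ do not depend on $n,W,S,j$ and may change from line to line. Sums over $j$ run over $j\ge1$. The set $S$ has size $k$ or is empty. In the quantities defined below, we omit the subscript $S$ when it is empty, and we usually omit the argument $W$. Put
\begin{gather*}
a_j=\{\rho_0(j)/\rho_0(0)\}^{\alpha},\qquad M_{j,S}=e^{-\alpha WH_{S^c}(j)-|S^c|\Lambda(\alpha W)},\\
x_{j,S}=a_jM_{j,S},\qquad U_S=\sum_jx_{j,S}^{1/\alpha}.
\end{gather*}
Then $ja_j\to A$ for some $A\in(0,\infty)$. Under $\hrho^W_{-S}$, the conditional probability of $j$ given $\theta\ne0$ is $\pi_S(j)=x_{j,S}^{1/\alpha}/U_S$. The event $\{\theta\neq0\}$ has probability $p_S=\Omega_S/(1+\Omega_S)$, where
\[
\Omega_S=U_Se^{\beta_S},\qquad\beta_S=|S^c|\alpha^{-1}\Lambda(\alpha W)+WH_{S^c}(0).
\]
Removing $S$ has the following effect:
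\begin{equation}\label{remove}
x_{j,S}=x_j\exp\big\{-kI(W)+\alpha W(H_S(j)-k\mu(W))\big\},\qquad|\log\Omega_S-\log\Omega|\le\bW k .
\end{equation}
The functions $\log x_{j,S}^{1/\alpha}$ and $\log U_S$ are $n$-Lipschitz in $W$. By \emph{the net} we mean the multiples of $1/n$ in the interval under consideration.

The array $\xi_j=(L(j,y_i),L(0,y_i))_{i\le n}$ has the same law for every $j\ge1$. Weighting this law by $M_{j,S}$ gives a probability $\Q_S^W$. Under it the entries remain independent, the losses $L(j,y_i)$ with $i\notin S$ have law $\nu_W$, and the other entries keep their laws.

We use two facts about a uniformly random $S$, with the data fixed. The variable $H_S(\theta)$ has mean $kR_n(\theta)$ and variance at most $k/4$. Its probability of exceeding this mean by $\eta k$ is at most $e^{-2\eta^2k}$, by Hoeffding's inequality for sampling without replacement \cite{hoeffding}.

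\begin{lemma}\label{l1}
\begin{enumerate}[label=(\alph*)]
\item For every measurable $V\ge0$ and $s>0$,
\[
\P\Big(\sum_j(a_jV(\xi_j))^{1/\alpha}>s^{1/\alpha}\Big)\le\sum_j\E\min\big\{1,(a_jV(\xi_j)/s)^{1/\alpha}\big\}\le\frac{C\,\E V(\xi_1)}s .
\]
\item Fix $w>0$. Uniformly over $W\in[w,\bW]$, $|\log s|\le\sqrt n$, sets $S$ and events $E$,
\[
s\sum_j\P(x_{j,S}>s,\ \xi_j\in E)=A\,\Q_S^W(E)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $N(z)=\#\{j:a_jz>1\}$ satisfies $N(z)\le Cz$, and $N(z)/z\to A$ as $z\to\infty$. The first inequality in (a) follows from subadditivity of $\min\{1,\cdot\}$. The middle expression equals
\[
\int_0^1\E N\big(V(\xi_1)/(su^\alpha)\big)\,du\le\frac{C\,\E V(\xi_1)}s\int_0^1u^{-\alpha}\,du .
\]
In (b), write $M=M_{1,S}$. The left side is the $\Q^W_S$-expectation of $\one_E\,N(M/s)/(M/s)$. Under $\Q_S^W$, $\log M$ has mean $|S^c|I(W)\ge cn$ and variance $O(n)$. So $M/s\to\infty$ in probability, uniformly. The bounded ratio therefore converges to $A$ in mean.
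\end{proof}

\begin{lemma}\label{l2}
\begin{enumerate}[label=(\alph*)]
\item For every interval $J\subset[0,\bW]$, $\P(\sup_JU^\alpha>s)\le C(1+|J|\sqrt n)/s$.
\item Uniformly on $[0,\bW]$, $n^{-1}\log U\to0$, and \eqref{odds} holds. For $w>W_c$, $\min_Sp_S\to1$ uniformly on $[w,\bW]$.
\item For $w\in(W_c,\bW]$, $\min_{[0,w]}R_{CV}\ge\mu(w)-o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\partial_WM_1=-\alpha(H(1)-n\mu(W))M_1$. Changing measure to $\Q^W$ gives $\E|\partial_WM_1|\le\sqrt n$. Hence $\E\sup_JM_1\le1+|J|\sqrt n$, and Lemma \ref{l1}(a) applies.

(b) Fix $W>0$ and $s>0$. The number of $j$ with $x_j>s$ is a sum of pairwise independent indicators, and its mean tends to $A/s$. By Chebyshev's inequality, $\limsup_n\P(U^\alpha\le s)\le s/A$. With (a), this shows that $\log U$ is tight. The Lipschitz property gives $n^{-1}\log U\to0$ uniformly. Since $\beta/n=g(W)+W(R_n(0)-r)$, we obtain \eqref{odds}. The last claim follows from \eqref{remove}.

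(c) Let $G_n(W)=\int R_n\,d\hrho_n^W$. The measure $\hrho^W_{-S}$ is $\hrho^W_n$ tilted by $e^{WH_S}$, and this tilt increases the mean of $H_S$. So $R_{CV}\ge G_n$. Next, $-G_n$ is the derivative of the convex function $n^{-1}\log\int e^{-WH}d\rho_0$. By \eqref{odds}, this function converges to $\alpha^{-1}\Lambda(\alpha W)$ for all $W>W_c$, since $\bW$ may be enlarged in Assumption \ref{a1}. Convexity shows that $G_n$ is nonincreasing and that $G_n(w)\to\mu(w)$.
\end{proof}

\subsection*{Proof of Theorem \ref{t2}}

The first lemma produces a decoy that dominates most of the held-out posteriors.

\begin{lemma}\label{l3}
Fix $W_c<w\le w'\le\bW$ and $\varepsilon\in(0,1)$. Let $w_1,\dots,w_T\in[w,w']$, possibly depending on $n$, be separated by at least $C_0/\sqrt n$, where $C_0=3/\min_{[0,\bW]}|\mu'|$. There is a constant $C_\varepsilon$ such that, with $q=Te^{-kI(w')-C_\varepsilon\sqrt k}$,
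\[
\P\big(R_{CV}(w_l)\le\mu(w_l)+2\varepsilon\text{ for some }l\big)\ge(1-\varepsilon)^2\frac q{1+q}-o(1).
\]
\end{lemma}

\begin{proof}
Let $s_0=2C/\varepsilon^2$, with $C$ from Lemma \ref{l1}(a), and put
\[
s=s_0\exp\{kI(w')+\bW(1+1/\varepsilon)\sqrt k\}.
\]
Call $(j,l)$ a \emph{candidate} if $x_j(w_l)>s$ and $|H(j)-n\mu(w_l)|\le\sqrt n$. Let $X$ be the number of candidates. The windows for $H(j)$ are disjoint, so each $j$ occurs at most once. Pairwise independence gives $\E X^2\le\E X+(\E X)^2$. The $l$th window has $\Q^{w_l}$-probability at least $3/4$. By Lemma \ref{l1}(b), $\E X\ge AT/(2s)\ge q$ for large $n$ and a suitable $C_\varepsilon$.

Fix $(j,l)$, take $W=w_l$, and condition on losses of $j$ that make it a candidate. By Chebyshev's inequality, all but a fraction $\varepsilon^2/4$ of the sets $S$ satisfy
\[
H_S(j)\ge kR_n(j)-\sqrt k/\varepsilon\ge k\mu(w_l)-(1+1/\varepsilon)\sqrt k .
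\]
For these $S$, \eqref{remove} gives $x_{j,S}\ge s_0$, so
\[
1-\pi_S(j)\le\sum_{j'\ne j}\min\{1,(x_{j',S}/s_0)^{1/\alpha}\}.
\]
The conditioning does not change the law of any single term. By Lemma \ref{l1}(a), the sum has conditional mean at most $\varepsilon^2/2$. Thus $\Av(1-\pi_S(j))$ has conditional mean at most $\varepsilon^2$.

Let $X'$ count the candidates with $\Av(1-\pi_S(j))\le\varepsilon$. Markov's inequality gives $\E X'\ge(1-\varepsilon)\E X$. By Cauchy--Schwarz,
\[
\P(X'\ge1)\ge\frac{(\E X')^2}{\E X^2}\ge(1-\varepsilon)^2\frac q{1+q}.
\]
For such a candidate,
\[
R_{CV}(w_l)\le\Av\{H_S(j)/k+1-p_S\pi_S(j)\}\le\mu(w_l)+n^{-1/2}+\varepsilon+\max_S(1-p_S).
\]
The last term vanishes uniformly by Lemma \ref{l2}(b).
\end{proof}

The second lemma rules out such deviations above the threshold. For $\delta>0$ put
\[
B^\pm(W)=\Av\sum_j\pi_S(j)\,\one\{\pm(H_S(j)/k-m)>\delta\},\qquad\lambda=(\log n)^{-2}.
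\]

\begin{lemma}\label{l4}
Suppose Assumption \ref{a2} holds and $k/\log n\to\kappa\in(0,\infty)$. Fix $w\in(0,\bW)$ and $\delta>0$. There is $c>0$ such that, w.h.p., for all $W\in[w,\bW]$,
\[
\Av\one\{U_S^\alpha<\lambda\}\le1/n,\qquad B^+(W)\le n^{-c}.
\]
If $\kappa I(w)>\frac12$, the same bound holds for $B^-$.
\end{lemma}

\begin{proof}
When $W$ moves by at most $1/n$, $U_S$ changes by a factor at most $e$, and $B^\pm$ by a factor at most $e^2$. So it suffices to work on the net, with $3\lambda$ in place of $\lambda$ in the first claim. By independence and Lemma \ref{l1}(b),
\[
\P(U_S^\alpha<3\lambda)\le\exp\Big\{-\sum_j\P(x_{j,S}>3\lambda)\Big\}\le e^{-c\log^2n}.
\]
Markov's inequality and a union bound prove the first claim.

Fix a sign. On the event just obtained, $B^\pm\le1/n+\sum_jY_j$, where
\[
Y_j=\Av\Big[\min\{1,(x_{j,S}/\lambda)^{1/\alpha}\}\,\one\{\pm(H_S(j)/k-m)>\delta\}\Big].
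\]
The $Y_j$ are independent. Since $H_S(j)$ is independent of $M_{j,S}$, Lemma \ref{l1}(a) and Hoeffding's inequality give $\sum_j\E Y_j\le C\lambda^{-1}e^{-2\delta^2k}$.

Fix $\eta\in(0,\delta/2)$, and call $j$ \emph{high} if $R_n(j)>\mu(W)+\eta$. For large $n$, a high $j$ has $H_{S^c}(j)>(n-k)(\mu(W)+\eta/2)$ for every $S$. This event has $\Q^W_S$-probability at most $e^{-cn}$. By Lemma \ref{l1}(a), $\E\sum_{j\text{ high}}Y_j\le C\lambda^{-1}e^{-cn}$. So w.h.p.\ this sum is at most $1/n$ on the whole net.

Now let $j$ not be high. All but a fraction $e^{-2\eta^2k}$ of the sets $S$ satisfy
\begin{equation}\label{typical}
H_S(j)\le k(\mu(W)+2\eta).
\end{equation}
For the sign $+$, these sets contribute nothing to $Y_j$, since $\mu(W)\le m$. For the sign $-$, choose $\eta$ so small that $\kappa(I(w)-2\bW\eta)>\frac12$. By Lemma \ref{l2}(a), w.h.p.\ $x_j\le U^\alpha\le\sqrt n\log n$ for all $j$ and $W$. Then \eqref{remove} and \eqref{typical} give
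\[
x_{j,S}\le\sqrt n\,(\log n)\,e^{-k(I(w)-2\bW\eta)}\le n^{-c}.
\]

In either case there is $c_1>0$ such that $\sum_j\E Y_j\le n^{-c_1}$ and, w.h.p., $Y_j\le n^{-c_1}$ for all net points and all $j$ that are not high. The variables $\tilde Y_j=\min\{1,n^{c_1}Y_j\}$ are independent, lie in $[0,1]$, and have total mean at most $1$. Hence $\E\exp\sum_j\tilde Y_j\le e^{e-1}$. So w.h.p.\ $\sum_j\tilde Y_j\le\log^2n$ on the whole net. There we obtain $B^\pm\le2/n+n^{-c_1}\log^2n$.
\end{proof}

We now prove the theorem. Since $\bar R=r+(m-r)\Av p_S$, the first claim follows from Lemma \ref{l2}(b).

For (a), Lemma \ref{l2}(c) gives the lower bound. For the upper bound, apply Lemma \ref{l3} to $[w'-2\eta,w'-\eta]\subset J$ with $T\ge c\sqrt n$ points. Since $\kappa I(w'-\eta)<\frac12$, we have $q\to\infty$. Now let $\varepsilon$ and $\eta$ tend to zero.

For (b) and (c), note that
\[
\pm(R_{CV}-m)\le\delta+B^\pm+\max_S(1-p_S).
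\]
As $\delta$ is arbitrary, Lemma \ref{l4} gives (c) and the upper bound in (b). Finally, $R_{CV}(w)$ is bounded and has mean $\E\bar R(w)\to m$. The upper bound therefore forces $R_{CV}(w)\to m$, which completes (b). \qed

\subsection*{Proof of Theorem \ref{t3}}

By Lemma \ref{l2}(b), for fixed $W>W_c$,
\begin{equation}\label{loo}
R_{CV}(W)=\frac1n\sum_{i=1}^n\frac{\sum_jx_j^{1/\alpha}L(j,y_i)e^{WL(j,y_i)}}{\sum_jx_j^{1/\alpha}e^{WL(j,y_i)}}+o_P(1).
\end{equation}
Consider the independent points $(x_j(w_1),\dots,x_j(w_T))$, $j\ge1$, in $[0,\infty]^T\setminus\{0\}$. The laws $\nu,\nu_{w_1},\dots,\nu_{w_T}$ are distinct. So the Hellinger affinities $\E\sqrt{M_1(w_l)}$ and $\E\sqrt{M_1(w_l)M_1(w_{l'})}$, $l\ne l'$, tend to zero. For each $s>0$ it follows that $\sup_j\P(x_j(w_l)>s)\to0$. By Lemma \ref{l1},
\[
\sum_j\P(x_j(w_l)>s)\to A/s,\qquad\sum_j\P\big(\min\{x_j(w_l),x_j(w_{l'})\}>s\big)\to0 .
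\]
A uniformly negligible array of independent points converges to a Poisson process when its total intensity converges vaguely \cite[Chapter 16]{kall}. Here the limiting intensity is $As^{-2}ds$ on each coordinate axis and zero elsewhere. Thus, for every $K$, the $K$ largest values of $x_j(w_l)$ converge jointly to $(A/\Gamma_a^{(l)})_{a\le K}$, with independent Poisson processes $\Gamma^{(l)}$.

Lemma \ref{l1}(a) gives $\E\sum_jx_j^{1/\alpha}\one\{x_j\le s\}\le Cs^{1/\alpha-1}$, which tends to zero with $s$. Together with the Poisson limit, this shows that the share of $U$ outside the $K$ largest terms vanishes in probability as $n\to\infty$ and then $K\to\infty$. Omitting these terms changes \eqref{loo} by at most $e^{\bW}$ times that share. The same truncation applies to $\Psi_W$.

It remains to identify the losses of the $K$ leading decoys. Let $f$ be continuous on $[0,1]^K$. Call a tuple of distinct decoys \emph{bad} if the average over $i$ of $f(L(j_1,y_i),\dots,L(j_K,y_i))$ differs from $\int f\,d\nu_W^{\otimes K}$ by more than $\varepsilon$. Independence and $N(z)\le Cz$ show that the expected number of bad tuples with all $x_{j_a}>s$ is at most
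\[
(C/s)^K\,(\Q^W)^{\otimes K}(\text{bad}).
\]
This tends to zero by the law of large numbers. Since $s$ is arbitrary, the joint empirical law of the leading losses converges to $\nu_W^{\otimes K}$. The truncated ratio in \eqref{loo} is uniformly continuous in the losses and the normalized weights. The joint convergence follows.

By boundedness, $\E\Psi_W=\lim\E R_{CV}(W)=\lim\E\bar R(W)=m$. Tilting increases the mean, so $\Psi_W\ge\mu(W)$. Also $\Psi_W\le\mu(W)+e^W(1-P_1)$, and $P_1$ is arbitrarily close to $1$ with positive probability. \qed

\subsection*{Proof of Theorems \ref{t4}(a) and \ref{t5}}

Let $\kappa<\kappa_c$ and $W_c<w<W_\kappa$. By Theorem \ref{t2}(a), $R_{CV}(\hW)\le\mu(W_\kappa)+o_P(1)$. Since $\mu(W_\kappa)<\mu(w)$, Lemma \ref{l2}(c) gives $\hW>w$ w.h.p. Inconsistency follows from \eqref{odds}. Under Assumption \ref{a2}, Theorem \ref{t2}(c) shows that $R_{CV}\to m>\mu(W_\kappa)$ uniformly on $[w'',\bW]$ whenever $W_\kappa<w''<\bW$. Hence $\hW\to W_\kappa$. This proves Theorem \ref{t4}(a).

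For Theorem \ref{t5}, choose $w''\in(w,\bW)$ and $\varepsilon>0$ with $\mu(w'')+3\varepsilon<\mu(w)$. Apply Lemma \ref{l3} to grid points in $[w'',\bW]$. By Lemma \ref{l2}(c), the event in Lemma \ref{l3} implies $\hW>w$, outside a set of vanishing probability. The single point $\bW$ gives a positive $q$ that does not depend on $n$. If the grids become dense, we can take $T\to\infty$, so $q\to\infty$. Then let $\varepsilon\to0$. \qed

\subsection*{Proof of Theorem \ref{t4}(b)}

On compact subsets of $(0,W_c)$ the curve is flat up to exponentially small terms. To locate its minimizer, we need the sign and size of these terms. Put $D_i(j)=L(j,y_i)-L(0,y_i)$ and $D_S(j)=\sum_{i\in S}D_i(j)$, and let
\[
\Delta(W)=R_{CV}(W)-R_n(0)=\Av\sum_j\hrho^W_{-S}(j)\,D_S(j)/k .
\]
Since $|D_i|\le1$, for every $\delta\in(0,1)$ we have
\begin{equation}\label{delta}
\delta\Av p_S-2\Av\sum_j\hrho^W_{-S}(j)\one\{D_S(j)<\delta k\}\ \le\ \Delta\ \le\ \min\{1,e^{\bW k}\Omega\}.
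\end{equation}

\begin{lemma}\label{l5}
Let $k\to\infty$ and $0<\delta<(m-r)/2$. Then w.h.p.\ $\Delta(W)\ge e^{-Ck}\Omega(W)$ for all $W\in[0,\bW]$ satisfying
\begin{equation}\label{small}
\log\Omega(W)\le(\delta^2/4-3\delta W)k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega_j=x_j^{1/\alpha}e^\beta$, so that $\Omega=\sum_j\omega_j$. Then $\Omega_S=\sum_j\omega_je^{WD_S(j)}$ and $\hrho^W_{-S}(j)\le\omega_je^{WD_S(j)}$. Put $K=e^{3\delta Wk}$. The sum $\sum_j\omega_j\min\{e^{WD_S(j)},K\}$ is at most $\Omega_S$, and by \eqref{small} it is at most $e^{\delta^2k/4}$. So $p_S$ is at least $\frac12e^{-\delta^2k/4}$ times this sum. Now \eqref{delta} gives
\begin{equation}\label{bracket}
\Delta\ge\sum_j\omega_j\Big[\frac\delta2e^{-\delta^2k/4}f_j^+-2f_j^-\Big],
\end{equation}
where
\[
f_j^+=\Av\min\{e^{WD_S(j)},K\},\qquad f_j^-=\Av\big[e^{WD_S(j)}\one\{D_S(j)<\delta k\}\big].
\]
The tilted mean $h_j(u)=\sum_iD_i(j)e^{uD_i(j)}/\sum_ie^{uD_i(j)}$ is continuous and nondecreasing in $u$. Call $j$ \emph{regular} at $W$ if $h_j(W)\ge2\delta$.

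\emph{Regular decoys.} Let $u\in[0,W]$ be the smallest value with $h_j(u)\ge2\delta$. Then either $u=0$ or $h_j(u)=2\delta$. Draw $S$ with probability proportional to $e^{uD_S(j)}$. This is the same as making $k$ independent draws with probabilities proportional to $e^{uD_i(j)}$, conditioned on being distinct. For large $n$ the conditioning event has probability at least $1-k^2e^{2\bW}/n\ge\frac12$. By Hoeffding's inequality, each of the events
\[
E_1=\{D_S(j)<\delta k\},\qquad E_2=\{uD_S(j)>3u\delta k\}
\]
has probability at most $2e^{-\delta^2k/2}$.

Put $\varphi_S=e^{uD_S(j)+(W-u)\delta k}$. On $E_1$ we have $e^{WD_S(j)}\le\varphi_S$. Outside $E_1\cup E_2$ we have $\varphi_S\le\min\{e^{WD_S(j)},K\}$. Since $\varphi_S$ is proportional to the probability of $S$,
\[
\frac{f_j^-}{f_j^+}\le\frac{2e^{-\delta^2k/2}}{1-4e^{-\delta^2k/2}}.
\]
Also $f_j^+\ge e^{-\bW k}$. So for large $n$, the bracket in \eqref{bracket} is at least $e^{-Ck}$.

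\emph{Irregular decoys.} Their brackets are at least $-2e^{\bW k}$. It therefore suffices to show that their share of $U$ is at most $e^{-cn}$, uniformly in $W$. Under $\Q^W$, tilt the law of one pair $(L(j,y_i),L(0,y_i))$ further by $e^{WD_i(j)}$. The first entry then has law proportional to $e^{(1-\alpha)Wx}\nu(dx)$, with mean at least $m$. The second has mean at most $r$. Hence
\[
\E_{\Q^W}\big[(D_i(j)-2\delta)e^{WD_i(j)}\big]\ge e^{-\bW}(m-r-2\delta)>0 .
\]
Hoeffding's inequality gives $\Q^W(j\text{ irregular})\le e^{-cn}$, uniformly in $W$. Apply Lemma \ref{l1}(a) with $V(\xi_j)=M_j\one\{j\text{ irregular}\}$. It shows that w.h.p.\ $\sum_{j\text{ irregular}}x_j^{1/\alpha}\le e^{-cn}$ on the net. A decoy that is irregular at $W$ is irregular at the net point below $W$, so the bound extends to $[0,\bW]$ with an extra factor $e$. Since $n^{-1}\log U\to0$ uniformly, the lemma follows.
\end{proof}

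We claim that, w.h.p.,
\begin{equation}\label{claim}
\Delta(W)\ge e^{-Ck}\min\{1,\Omega(W)\}\qquad\text{for all }W\in[0,\bW].
\end{equation}
Together with \eqref{delta} and \eqref{odds}, this gives $n^{-1}\log\Delta\to\min\{g,0\}$ uniformly. The limit is continuous and has the unique minimizer $W_*$. Thus $\hW\to W_*$, and \eqref{odds} gives the stated rate. It remains to prove \eqref{claim}.

Since $\kappa>\kappa_c$, we can fix $w\in(0,W_c)$ with $\kappa I(w)>\frac12$. Put $\delta_0=(m-r)/4$ and $\ell_n=(\log n)/\sqrt n$. We work on the intersection of the following events, each of which holds w.h.p.:
\begin{itemize}
\item the conclusions of Lemma \ref{l4} for $w$ and $\delta_0$;
\item $|R_n(0)-r|\le\sqrt{(\log n)/n}$;
\item $\log U\le C\log n$ on $[0,\bW]$, and $\log U\le C\log\log n$ on $[0,\ell_n]\cup[W_c-\ell_n,W_c+\ell_n]$.
\end{itemize}
The last item follows from Lemma \ref{l2}(a).

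If $D_S(j)<\delta_0k$, then either $H_S(j)/k<m-\delta_0$ or $H_S(0)/k>r+2\delta_0$. So \eqref{delta} gives, for some $\varepsilon>0$ and all $W\ge w$,
\[
\Delta\ge\delta_0\Av p_S-2B^--2e^{-2\delta_0^2k}\ge\delta_0\Av p_S-e^{-3\varepsilon k}.
\]
Suppose first that $W\ge w$ and $\beta\ge-\varepsilon k$. We have
\[
\beta_S=(1-k/n)\beta+W(kR_n(0)-H_S(0)).
\]
By Chebyshev's inequality and the first claim of Lemma \ref{l4}, at least half of the sets $S$ satisfy $\Omega_S\ge\lambda^{1/\alpha}e^{-\varepsilon k-\bW\sqrt k}$. Hence $\Av p_S\ge e^{-2\varepsilon k}$ and $\Delta\ge e^{-3\varepsilon k}$ for large $n$. This proves \eqref{claim} for such $W$. They include all $W\ge W_c+\ell_n$, because there $\beta=ng(W)+nW(R_n(0)-r)>0$.

For the remaining $W$, fix $0<\delta<(m-r)/2$ with $3\delta\bW\le\varepsilon$. We check \eqref{small} for large $n$ in three ranges.
\begin{itemize}
\item If $W\le\ell_n$, then $\beta\le0$ because $g'(0)<0$. Also $\log U\le o(k)$ and $Wk\to0$.
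\item If $\ell_n\le W\le W_c-\ell_n$, convexity gives $g(W)\le-c\ell_n$. So $\log\Omega\le-\sqrt n+C\log n$.
\item If $|W-W_c|\le\ell_n$ and $\beta<-\varepsilon k$, then $\log\Omega\le-3\delta Wk+o(k)$.
\end{itemize}
In each range \eqref{small} holds, and Lemma \ref{l5} completes the proof of \eqref{claim}. \qed

\subsection*{Proof of Corollary \ref{c1}}

If $k/\log n\to\infty$, then Theorem \ref{t1} with $\delta=1/n$ and Pinsker's inequality give $\sup_W|R_{CV}-\bar R|\to0$. So the sequence is safe.

Otherwise $k/\log n\to\kappa<\infty$ along a subsequence, and the preceding proofs apply along it. In the binary problem of Section \ref{toy}, take $r$ so close to $\frac12$ that $W_c<\bW$ and $\kappa<\kappa_c$. Theorems \ref{t4}(a) and \ref{t2} give $\bar R(\hW)\to m$. On the other hand, $\bar R(W_*)\to r<m$ by \eqref{odds} and \eqref{remove}. So the sequence is not safe. \qed

\end{document}
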